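\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,nohead,left=3cm,body={15cm,21cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{On the least number of non-zero entries\\ in a fast Johnson-Lindenstrauss transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A fast Johnson-Lindenstrauss transform is a product $PHD$ of a sparse matrix, the Walsh-Hadamard matrix and a diagonal matrix of signs. We ask how sparse $P$ can be if it is chosen freely, even with knowledge of the data. For embeddings of $N$ points into $\ell_1$ with accuracy $\eps$, the answer is $\Theta(\eps^{-3}\log^2 N)$ non-zero entries. Thus no matrix improves on the Gaussian matrix of Ailon and Chazelle. We show that the sign matrix of Wolff attains the same bound. The lower bound holds in $\ell_q$ for every $1\le q<2$, whereas it fails in $\ell_2$. It rests on an inequality which compares the values of a function with a sparse Fourier transform at four independent points and at the vertices of a random parallelogram.
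\end{abstract}

\section{Introduction}

Ailon and Chazelle~\cite{AC} proved the following algorithmic form of the Johnson-Lindenstrauss lemma~\cite{JL}, with $\ell_1$ as the target space.

\begin{theorem}\label{thm:AC}
Let $\eps\in(0,1)$, let $n$ be a power of $2$ and let $\mathcal X\subset\ell_2^n$ consist of $N\ge n$ points. Denote by $H$ the $n\times n$ Walsh-Hadamard matrix. There are a diagonal sign matrix $D$ and a matrix $P$ with $O(\eps^{-2}\log N)$ rows and $O(\eps^{-3}\log^2N)$ non-zero entries such that
\[
 \forall_{x,y\in\mathcal X}\quad (1-\eps)\norm{x-y}_2\le\norm{PHD(x-y)}_1\le(1+\eps)\norm{x-y}_2 .
\]
\end{theorem}

Applying $HD$ takes $O(n\log n)$ operations, and the remaining cost is the number of non-zero entries of $P$. In~\cite{AC} these entries are Gaussian and are placed independently at random. Matou\v{s}ek~\cite{Mat} showed that random signs can be used. Wolff~\cite{Wolff}, aiming to save random bits, put exactly $k$ signs in each row. His $\ell_1$ theorem requires $k$ of order $\eps^{-2}\log(nN)$, hence about $\eps^{-4}\log N\log(nN)$ entries in all. The requirement comes from a normal approximation: each coordinate of the image should have nearly the same first absolute moment as a Gaussian variable.

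One may suspect that this difficulty is created by choosing $P$ at random. Only the sum of the absolute values of the coordinates matters. Rows of different lengths, or with carefully designed supports and weights, might produce errors of opposite signs which cancel. Moreover, in $\ell_2$ one can do much better when $N$ is large: by a theorem of Krahmer and Ward~\cite{KW}, $O(\eps^{-2}\log N\log^4n)$ rows with a single non-zero entry each are enough. So we ask for the least number of non-zero entries among \emph{all} matrices $P$.

We show that the count in Theorem~\ref{thm:AC} cannot be improved, provided $\eps$ is small, $N$ exceeds a fixed power of $1/\eps$ and $n\ge\eps^{-2}\log N$. The number of rows is not restricted, and both $P$ and $D$ may depend on $\mathcal X$. The same lower bound holds in $\ell_q$ for every $q\in[1,2)$. The reason is that there are two families of test vectors on which the errors of all possible rows are ordered in the same way, so that no cancellation can occur. We also prove that Wolff's construction works with $k=O(\eps^{-1}\log N)$. It is therefore optimal among all maps of the form $PHD$ into $\ell_1$, however large $n$ is.

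The closest earlier lower bound is due to Fandina, H{\o}gsgaard and Larsen~\cite{FHL}. They determined the density which the particular random matrix of~\cite{AC} needs in order to preserve the $\ell_2$ norm of a fixed vector with given probability. As they point out, a bound of that kind does not by itself give a hard set of points. From their argument we take the observation that $D$ has a prescribed sign pattern on a small subcube with non-negligible probability. Nelson and Nguyen~\cite{NN} proved lower bounds for arbitrary sparse matrices, but without the factor $HD$, whose purpose is to remove the obstruction they use. We know of no earlier result that settles the question for arbitrary $P$. Our bounds concern the form $PHD$ and make no claim about other algorithms for dimension reduction.

\section{Notation}

We fix $q\in[1,2)$ and put $\alpha=8/(2-q)$. The letters $c,C$, possibly with indices, denote positive constants depending only on $q$. The number $\eps_0>0$ also depends only on $q$ and is sufficiently small compared with these constants. Logarithms are natural, $\nnz(P)$ is the number of non-zero entries of $P$, and $\gamma_q\in[2/\pi,1]$ is the $q$th absolute moment of $\mathcal N(0,1)$. We shall use the classical formula
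\begin{equation}\label{eq:fourier}
 |y|^q=\kappa_q\int_0^\infty\frac{1-\cos ty}{t^{1+q}}\,dt,\qquad
 \kappa_q=\frac2\pi\,\Gamma(q+1)\sin\frac{\pi q}2\in\Big(0,\frac4\pi\Big].
\end{equation}

The dimension $n=2^r$ is always a power of $2$. When coordinates are indexed by $\Z_2^r$, the matrix $H=H_n$ has entries $n^{-1/2}(-1)^{j\cdot x}$. It is symmetric and orthogonal, and $H_{sm}=H_s\otimes H_m$. For a function $g$ on $\Z_2^r$ we write $\E g$ for its average and $\hat g(j)=\E_x\, g(x)(-1)^{j\cdot x}$.

A real matrix $A$ \emph{$\eps$-distorts} a vector $u$ if $\big|\norm{Au}_q-\norm u_2\big|>\eps\norm u_2$. It is an \emph{$\eps$-embedding} of $\mathcal X$ if it $\eps$-distorts no difference of two points of $\mathcal X$.

The random map of~\cite{Wolff}, suitably normalized, is
\begin{equation}\label{eq:f}
 f_q=(d\gamma_q)^{-1/q}P_{d,k}HD,\qquad P_{d,k}=\sqrt{n/k}\;(\xi_{i,j}\zeta_{i,j})_{i\le d,\,j\le n}.
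\end{equation}
Here $(\xi_{i,j})_{j\le n}$, $i=1,\dots,d$, are the indicators of independent uniformly distributed $k$-element sets of coordinates, the $\zeta_{i,j}$ are independent symmetric signs, and $D$ is a diagonal matrix of symmetric signs. These three families are independent of each other. The symbols $\zeta_j$ also denote independent symmetric signs.

\section{The results}

In the first two theorems $P$ is an arbitrary real matrix with $n$ columns and any number of rows.

\begin{theorem}[lower bound for a set of points]\label{thm:set}
Let $\eps\le\eps_0$, $N\ge\eps^{-\alpha}$ and $n\ge\eps^{-2}\log N$. There is an $N$-point set $\mathcal X\subset\ell_2^n$ with the following property. If $D$ is a diagonal sign matrix and $PHD$ is an $\eps$-embedding of $\mathcal X$ into $\ell_q$, then
\[
 \nnz(P)\ge c\,\eps^{-3}\log^2N .
\]
\end{theorem}

\begin{theorem}[lower bound for a random map]\label{thm:random}
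Let $\eps\le\eps_0$, $0<\delta\le\eps^{\alpha}$ and $n\ge\eps^{-2}\log(1/\delta)$. Let $P$ and a diagonal sign matrix $D$ be random, with any joint distribution, and assume
\[
 \forall_{u\in\ell_2^n}\quad\Pr(PHD\text{ $\eps$-distorts }u)\le\delta .
\]
Then, with probability at least $1-\delta^{1/2}$, the matrix $P$ has at least $c\eps^{-2}\log(1/\delta)$ rows with at least $c\eps^{-1}\log(1/\delta)$ non-zero entries each.
\end{theorem}

For $q=1$ the map~\eqref{eq:f} attains both of these orders.

\begin{theorem}[the $\ell_1$ case]\label{thm:l1}
Let $q=1$, $\eps\in(0,1)$, $\delta\in(0,\frac12)$ and $p=\lceil\log(4/\delta)\rceil+1$. Assume that the signs in $D$ are $2p$-wise independent,
\[
 d=\lceil17\eps^{-2}\log(4/\delta)\rceil\quad\text{and}\quad 320\,p/\eps\le k\le n .
\]
Then $f_1$ $\eps$-distorts any fixed vector with probability at most $\delta$.
\end{theorem}

\begin{theorem}[the case $1<q<2$]\label{thm:lq}
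Let $\eps,N,n$ be as in Theorem~\ref{thm:set}. Assume that the signs in $D$ are independent,
\[
 d=\lceil C_1\eps^{-2}\log N\rceil\quad\text{and}\quad k=\min\big(n,\lceil C_2(\eps^{-1}+\log^4n)\log N\rceil\big).
\]
Then $f_q$ is an $\eps$-embedding of any given $N$-point set with probability at least $\frac12$.
\end{theorem}

Let $\eps,N,n$ be as in Theorem~\ref{thm:set}, and let $M_q$ be the least integer such that every $N$-point subset of $\ell_2^n$ has an $\eps$-embedding $PHD$ into $\ell_q$ with $\nnz(P)\le M_q$. Taking $\delta=N^{-2}$ in Theorem~\ref{thm:l1} and using the union bound, we obtain
\[
 M_1=\Theta(\eps^{-3}\log^2N).
\]
For $1<q<2$ the same formula holds when $\eps\le\log^{-4}n$. For larger $\eps$ our two bounds differ by a factor $O(\eps\log^4n)$.

The Euclidean target behaves differently. If $\eps$ is fixed and $n$ is polynomial in $\log N$, then $M_q\ge c\log^2N$ for every $q\in[1,2)$, while~\cite{KW} gives $M_2=O(\log N(\log\log N)^4)$.

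\section{Proofs}

The argument has five steps. The first three give the lower bounds.
\begin{enumerate}
\item If a function has at most $k$ non-zero Fourier coefficients, then the $q$th moment of its alternating sum over a random parallelogram is smaller than over four independent points, by an amount of order at least $1/k$.
\item We apply this to the rows of $PH$, after cutting each row of $P$ into $s$ blocks. It follows that the rows with at least $cs/\eps$ non-zero entries carry a fixed part of the norm. Stretching a Gaussian vector along their span shows that there are many of them.
\item The factor $D$ is removed by guessing $4s$ of its signs, which allows $s$ to be of order $\log N$. The hard set is a sample from the resulting distribution.
\item We prove a normal approximation for $q$th moments whose error is a sum of fourth moments.
\item We combine it with concentration estimates to obtain the upper bounds.
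\end{enumerate}

\subsection{An inequality for parallelograms}

\begin{theorem}\label{thm:par}
Let $g\colon\Z_2^r\to\R$ have at most $k$ non-zero Fourier coefficients and let $\sigma^2=\E g^2$. For independent uniform $x_1,\dots,x_4\in\Z_2^r$ put
\begin{align*}
 S&=\tfrac12\big(g(x_1)-g(x_2)-g(x_3)+g(x_4)\big),\\
 S'&=\tfrac12\big(g(x_1)-g(x_2)-g(x_3)+g(x_1+x_2+x_3)\big).
\end{align*}
Then $\Delta:=\E|S|^q-\E|S'|^q$ is non-negative, and
\[
 (\E|S|)^{4+q}\le Ck\sigma^4\Delta .
\]
\end{theorem}

Comparing absolute moments through~\eqref{eq:fourier} and positive definiteness is a classical device, see e.g.~\cite{BLRS}. We combine it with the Fourier expression for the $U^2$ norm of Gowers~\cite{Gow}.

\begin{proof}
Subtracting $\E g$ from $g$ changes neither $S$ nor $S'$ and increases neither $k$ nor $\sigma$. So assume $\E g=0$ and $\mu:=\E|g|>0$, the case $g=0$ being trivial. Let $\varphi_t=e^{\mathrm itg}$. The characters of $\Z_2^r$ are real and orthonormal, so
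\[
 \E e^{2\mathrm itS}=|\hat\varphi_t(0)|^4,\qquad \E e^{2\mathrm itS'}=\sum_j|\hat\varphi_t(j)|^4 .
\]
By~\eqref{eq:fourier},
\begin{equation}\label{eq:defect}
 2^q\Delta=\kappa_q\int_0^\infty\sum_{j\ne0}|\hat\varphi_t(j)|^4\,\frac{dt}{t^{1+q}}\ge0 .
\end{equation}

The Fourier transform of $\varphi_t$ need not be sparse, but $\varphi_t$ correlates with $g$. Let $\psi(t)=\E\, g\sin(tg)$ and let $J\not\ni0$ be the support of $\hat g$. Parseval's identity and two applications of the Cauchy-Schwarz inequality give
\[
 \psi(t)^4\le\Big|\sum_{j\in J}\hat g(j)\hat\varphi_t(j)\Big|^4
 \le\sigma^4\Big(\sum_{j\in J}|\hat\varphi_t(j)|^2\Big)^2
 \le k\sigma^4\sum_{j\ne0}|\hat\varphi_t(j)|^4 .
\]
Hence $\Lambda:=\int_0^\infty\psi(t)^4t^{-1-q}\,dt\le Ck\sigma^4\Delta$.

On the other hand, $y\arctan(y/\mu)\ge\frac\pi2|y|-\mu$ for all real $y$. By H\"older's inequality,
\begin{align*}
 \Big(\frac\pi2-1\Big)\mu&\le\E\, g\arctan(g/\mu)=\int_0^\infty\psi(t)e^{-\mu t}\,\frac{dt}t\\
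 &\le\Lambda^{1/4}\Big(\int_0^\infty t^{q/3-1}e^{-4\mu t/3}\,dt\Big)^{3/4}=C\Lambda^{1/4}\mu^{-q/4}.
\end{align*}
Thus $\mu^{4+q}\le C\Lambda$, and it remains to note that $\E|S|\le2\mu$.
\end{proof}

\begin{remark}
The vertices of the parallelogram are pairwise independent, so $\E S^2=\E S'^2$. This is why $q=2$ is excluded. The dependence on $k$ is sharp: if $g$ is the sum of $k$ independent characters divided by $\sqrt k$, then $\sigma=1$ and $\E|S|\ge c$, while Theorem~\ref{thm:normal} below, applied to $S$ and $S'$, gives $\Delta\le C/k$.
\end{remark}

\subsection{Three test vectors}

Let $s\le\eps n$ be a power of $2$ and write $n=sm$. Denote the columns of $H_s$ by $h_1,\dots,h_s$. Choose $b\in\{1,\dots,s\}$ and $x_1,\dots,x_4\in\Z_2^{\log_2m}$ uniformly and independently, and define random vectors in $\R^s\otimes\R^m=\R^n$ by
\begin{align*}
 U&=\tfrac12\,h_b\otimes(e_{x_1}-e_{x_2}-e_{x_3}+e_{x_4}),\\
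 U'&=\tfrac12\,h_b\otimes(e_{x_1}-e_{x_2}-e_{x_3}+e_{x_1+x_2+x_3}).
\end{align*}
Both have at most $4s$ non-zero coordinates. We have $\E\norm U_2^2=1-1/m\le1$. Also $\norm{U'}_2=1$ whenever $x_1,x_2,x_3$ are distinct, which has probability at least $1-3\eps$. The third test vector is $G\sim\mathcal N(0,\frac1n\mathrm{Id}_n)$.

\begin{prop}\label{prop:tests}
Let $\eps\le\eps_0$ and $0<\tau\le\eps^{\alpha/4}$. Assume that each of $U,U',G$ is $\eps$-distorted by $A=PH$ with probability at most $\tau$. Then $P$ has at least $c\min(n,\eps^{-2}\log(1/\tau))$ rows with at least $cs/\eps$ non-zero entries each.
\end{prop}

\begin{proof}
Put $F(u)=\norm{Au}_q^q$. If $u$ is not distorted, then
\begin{equation}\label{eq:good}
 (1-2\eps)\norm u_2^q\le F(u)\le(1+3\eps)\norm u_2^q .
\end{equation}
Let the $i$th row of $P$ have $k_i$ non-zero entries and Euclidean norm $\sqrt n\,w_i$. Put $w=\sum_iw_i^q$.

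\medskip\noindent\emph{The total weight.}
Since $(AG)_i\sim\mathcal N(0,w_i^2)$, we have $\E F(G)=\gamma_qw$ and, by the triangle inequality, $\norm{F(G)}_{L^2}\le2w$. Splitting the expectation according to whether $G$ is distorted gives $\gamma_qw\le1+3\eps+2w\sqrt\tau$. As $\gamma_q\ge2/\pi$ and $\eps_0$ is small,
\begin{equation}\label{eq:w}
 w\le2 .
\end{equation}

\noindent\emph{The weight of the dense rows.}
Index the columns of $P$ by pairs $(b,j)$ and put
\[
 g_{i,b}(x)=m^{-1/2}\sum_jP_{i,(b,j)}(-1)^{j\cdot x}.
\]
Since $H(h_b\otimes e_x)=e_b\otimes H_me_x$, conditionally on $b$ the variables $(AU)_i$ and $(AU')_i$ are the sums $S$ and $S'$ of Theorem~\ref{thm:par} for $g_{i,b}$. Let $k_{i,b}$ be the number of non-zero Fourier coefficients of $g_{i,b}$, and let $\sigma_{i,b}$ and $\Delta_{i,b}$ be as in that theorem. Then
\[
 \E_bk_{i,b}=k_i/s,\qquad\E_b\sigma_{i,b}^2=w_i^2,\qquad\Delta_i:=\E_b\Delta_{i,b}\ge0 .
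\]
Moreover, $\E(AU)_i^2=\E_b\operatorname{Var}(g_{i,b})\le w_i^2$, so that $\norm{F(U)}_{L^{2/q}}\le w$. We have $\tau^{1-q/2}\le\eps$, and therefore \eqref{eq:good}, \eqref{eq:w} and H\"older's inequality yield
\[
 \E F(U)\le1+3\eps+w\tau^{1-q/2}\le1+5\eps .
\]
Also $\E F(U')\ge(1-2\eps)(1-3\eps-\tau)\ge1-6\eps$. Consequently,
\begin{equation}\label{eq:sum}
 \sum_i\Delta_i=\E F(U)-\E F(U')\le11\eps\qquad\text{and}\qquad\E F(U)\ge\E F(U')\ge\tfrac34 .
\end{equation}

By Theorem~\ref{thm:par} and H\"older's inequality for four factors,
\[
 \E|(AU)_i|\le C\,\E_b\big(k_{i,b}\cdot\Delta_{i,b}\cdot\sigma_{i,b}^2\cdot\sigma_{i,b}^2\big)^{\frac1{4+q}}
 \le C\Big(\frac{k_i\Delta_iw_i^4}s\Big)^{\frac1{4+q}} .
\]
Every random variable $Z$ satisfies $\E|Z|^q\le(\E|Z|)^{2-q}(\E Z^2)^{q-1}$. With $\beta=\frac{2-q}{4+q}$ we have $4\beta+2(q-1)=q(1-\beta)$, so
\[
 \E|(AU)_i|^q\le C\,(k_i\Delta_i/s)^{\beta}\,(w_i^q)^{1-\beta}.
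\]
Let $I=\{i\colon k_i\ge c_0s/\eps\}$. Summing over the remaining rows and using H\"older's inequality, \eqref{eq:w} and \eqref{eq:sum}, we get
\[
 \sum_{i\notin I}\E|(AU)_i|^q\le C(11c_0)^\beta\,2^{1-\beta}\le\tfrac14
\]
for a sufficiently small $c_0$. Hence
\begin{equation}\label{eq:dense}
 \sum_{i\in I}w_i^q\ge\sum_{i\in I}\E|(AU)_i|^q\ge\tfrac12 .
\end{equation}

\noindent\emph{The number of dense rows.}
Let $\Pi$ be the orthogonal projection onto the span of the rows of $A$ indexed by $I$, and let $\nu\le\#I$ be its rank. Put
\[
 \eta=30\eps,\qquad G'=G+\eta\Pi G,\qquad Y=F(G')-F(G).
\]
The standard deviation of $(AG')_i$ is at least $w_i$ for every $i$ and equals $(1+\eta)w_i$ for $i\in I$. By~\eqref{eq:dense}, $\E Y\ge\gamma_q\eta/2\ge\eta/\pi$. The mean value theorem gives
\[
 |Y|\le2\eta\sum_i\big(|(AG)_i|+|(A\Pi G)_i|\big)^q .
\]
Both Gaussian variables in the $i$th term have variance at most $w_i^2$, so $\norm Y_{L^2}\le16\eta w\le32\eta$. If neither $G$ nor $G'$ is distorted, then by~\eqref{eq:good}
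\[
 Y\le5\eps\norm G_2^q+(1+3\eps)\big(\norm{G'}_2^q-\norm G_2^q\big)
 \le5\eps\norm G_2^q+8\eta\norm{\Pi G}_2\norm G_2^{q-1}.
\]
Let $\tau'$ be the probability that $G'$ is distorted. Since $\E\norm{\Pi G}_2^2=\nu/n$, the Cauchy-Schwarz inequality gives
\[
 \eta/\pi\le\E Y\le5\eps+8\eta\sqrt{\nu/n}+32\eta\sqrt{\tau+\tau'} .
\]
Here $5\eps=\eta/6$, so either $\nu\ge cn$ or $\tau+\tau'\ge c$.

The density of the law of $G'$ with respect to the law of $G$ has second moment
\[
 \big(1-(2\eta+\eta^2)^2\big)^{-\nu/2}\le\exp(C\eps^2\nu).
\]
Thus $\tau'\le\sqrt\tau\exp(C\eps^2\nu)$. In the second case we obtain $c\le2\sqrt\tau\exp(C\eps^2\nu)$, and since $\tau\le\eps_0$ is small, $\nu\ge c\eps^{-2}\log(1/\tau)$.
\end{proof}

\subsection{Random signs and the proof of the lower bounds}

\begin{prop}\label{prop:hard}
Let $\eps\le\eps_0$, $0<\theta\le\eps^{\alpha/2}$ and $n\ge\eps^{-2}\log(1/\theta)$. There is a random vector $X\in\R^n$ such that the following holds for every fixed $P$ and every fixed diagonal sign matrix $D$. If $PHD$ $\eps$-distorts $X$ with probability at most $\theta$, then $P$ has at least $c\eps^{-2}\log(1/\theta)$ rows with at least $c\eps^{-1}\log(1/\theta)$ non-zero entries each.
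\end{prop}

\begin{proof}
Let $s$ be the largest power of $2$ with $3\cdot2^{4s}\le\theta^{-1/2}$. Then $c\log(1/\theta)\le s\le\log(1/\theta)\le\eps n$. Let $B$ be a diagonal matrix of independent symmetric signs, independent of the test vectors. Let $X$ equal $BU$, $BU'$ or $G$, with probability $\frac13$ each.

Conditionally on $U$, the event $DBU=U$ has probability at least $2^{-4s}$, and the same is true for $U'$. The vector $DG$ has the law of $G$. So each of $U,U',G$ is $\eps$-distorted by $PH$ with probability at most $3\cdot2^{4s}\theta\le\sqrt\theta$. Apply Proposition~\ref{prop:tests} with $\tau=\sqrt\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take $X$ from Proposition~\ref{prop:hard} with $\theta=\sqrt\delta$, independent of $(P,D)$. It is distorted with probability at most $\delta$. By Markov's inequality, the conditional probability of this event given $(P,D)$ exceeds $\theta$ with probability at most $\sqrt\delta$.
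\end{proof}

To pass to a finite set we sample from $X$ and take a union bound over a net of matrices, as Larsen and Nelson~\cite{LN} did in their lower bound for the dimension of linear embeddings.

\begin{proof}[Proof of Theorem~\ref{thm:set}]
Let $n_0\le n$ be the least power of $2$ with $n_0\ge\eps^{-2}\log N$. The first $n_0$ columns of $H_n$ consist of stacked copies of $\sqrt{n_0/n}\,H_{n_0}$. Hence the restriction of $PH_nD$ to the first $n_0$ coordinates has the form $P_0H_{n_0}D_0$, where $P_0$ is a multiple of the sum of the column blocks of $P$. Since $\nnz(P_0)\le\nnz(P)$, we may assume $n=n_0$.

After decreasing $\eps_0$, we may apply Proposition~\ref{prop:hard} with accuracy $2\eps$ and $\theta=N^{-1/2}$. Put $M=\lfloor c_1\eps^{-3}\log^2N\rfloor$. If $c_1$ is small enough, every $PHD$ with $\nnz(P)\le M$ $2\eps$-distorts $X$ with probability greater than $N^{-1/2}$. Since $\eps^{-1}\le N^{1/8}$, both $n$ and $M$ are at most $N^{3/8}\log^2N$.

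Let $\mathcal P$ be the set of $M\times n$ matrices which have at most $M$ non-zero entries, all of them in $\frac\eps M\Z\cap[-2\sqrt n,2\sqrt n]$. There are at most
\[
 2^n\exp(CM\log N)\le\exp(CN^{3/8}\log^3N)
\]
pairs $(\tilde P,D)$ with $\tilde P\in\mathcal P$. Draw $\lceil N/2\rceil$ independent copies of $X$. For a given pair, the probability that $\tilde PHD$ $2\eps$-distorts none of them is at most $\exp(-\sqrt N/2)$. As $N$ is large, we can fix a sample in which every pair $2\eps$-distorts some vector. Let $\mathcal X$ be an $N$-point set containing this sample and $0,e_1,\dots,e_n$.

Suppose that $PHD$ is an $\eps$-embedding of $\mathcal X$ and $\nnz(P)\le M$. Adding or deleting zero rows, assume that $P$ has $M$ rows. We have $\norm{PHDe_j}_2\le\norm{PHDe_j}_q\le2$ for all $j$, so the Hilbert-Schmidt norm of $P$ is at most $2\sqrt n$. Rounding the entries towards zero gives $\tilde P\in\mathcal P$ with
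\[
 \|(P-\tilde P)v\|_q\le\|(P-\tilde P)v\|_1\le\eps\norm v_2\quad\text{for all }v .
\]
Then $\tilde PHD$ $2\eps$-distorts no vector of the sample, a contradiction.
\end{proof}

\subsection{Normal approximation with fourth moments}

The approximation in~\cite{Wolff} has an error given by third moments. For symmetric summands fourth moments can be used, and this saves the factor $1/\eps$ in $k$.

\begin{theorem}\label{thm:normal}
Let $(Y_1,\dots,Y_n)$ be independent of $(\zeta_1,\dots,\zeta_n)$, with $\sum_j\E Y_j^2=1$, $\rho:=\sum_j\E Y_j^4<\infty$ and $\operatorname{Cov}(Y_i^2,Y_j^2)\le0$ for $i\ne j$. Then $R^2=\sum_jY_j^2$ satisfies $\E(R^2-1)^2\le\rho$, and
\[
 \Big|\,\E\Big|\sum_j\zeta_jY_j\Big|^q-\gamma_q\Big|\le11\rho .
\]
\end{theorem}

The gain from symmetry is a known phenomenon. Klartag~\cite{Kla} used it for unconditional convex bodies. For Rademacher sums and $q=1$, Yu~\cite{Yu} proved that the error is quadratic in the largest coefficient. We give a short proof of the form we need. It uses the weighted mean inequality in the manner of Haagerup~\cite{Haa}.

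\begin{lemma}\label{lem:rad}
If $\sum_ja_j^2=1$ and $T=\sum_ja_j^4$, then $\big|\E|\sum_ja_j\zeta_j|^q-\gamma_q\big|\le\frac52T$.
\end{lemma}

\begin{proof}
Assume all $a_j>0$. Let $\chi(x)=\cos x$ for $x\in[0,\pi/2]$ and $\chi(x)=0$ for $x>\pi/2$. Put $\phi(t)=\prod_j\cos(a_jt)$ and $\phi_0(t)=\prod_j\chi(a_jt)$. From $\max(0,1-x^2/2)\le\chi(x)\le e^{-x^2/2}$ we get $\max(0,1-x^4/4)\le e^{x^2/2}\chi(x)\le1$, and so
\[
 0\le e^{-t^2/2}-\phi_0(t)\le\tfrac14Tt^4e^{-t^2/2}.
\]
If $a_jt\le\pi/2$ for all $j$, then $\phi(t)=\phi_0(t)$. Otherwise $\phi_0(t)=0$, and the weighted inequality of arithmetic and geometric means gives
\[
 |\phi(t)|\le e^{-t^2/2}+\omega(t),\qquad\omega(t):=\sum_ja_j^2\,|\cos a_jt|^{1/a_j^2}\,\II_{\{a_jt>\pi/2\}} .
\]
In both cases $|e^{-t^2/2}-\phi(t)|\le\frac12Tt^4e^{-t^2/2}+\omega(t)$.

By convexity in $q\in[1,2]$, $\int_0^\infty t^{3-q}e^{-t^2/2}\,dt\le\sqrt{\pi/2}$. The function $\omega$ vanishes on $[0,1]$, and the integral of $|\cos x|^{1/a^2}$ over an interval of length $\pi$ is at most $\sqrt{2\pi}\,a$. Therefore
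\[
 \int_0^\infty\frac{\omega(t)}{t^{1+q}}\,dt\le\sum_ja_j^3\int_{\pi/2}^\infty\frac{|\cos x|^{1/a_j^2}}{x^2}\,dx
 \le\sum_{l\ge1}\frac{\sqrt{2\pi}\,T}{(l-\frac12)^2\pi^2}=\sqrt{\pi/2}\,T .
\]
By~\eqref{eq:fourier}, the error is at most $\frac4\pi\cdot\frac32\sqrt{\pi/2}\,T\le\frac52T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
The assumption on covariances gives $\operatorname{Var}(R^2)\le\sum_j\operatorname{Var}(Y_j^2)\le\rho$. Let $T=\sum_jY_j^4$. By Lemma~\ref{lem:rad}, the conditional $q$th moment of the sum given $(Y_j)$ differs from $\gamma_qR^q$ by at most $\frac52TR^{q-4}$, read as $0$ if $R=0$.

If $R\ge1$, then $TR^{q-4}\le T$. If $0<R<1$, then $y=\sqrt T/R^2\le1$ satisfies $y=\sqrt T+y(1-R^2)$, whence
\[
 TR^{q-4}\le y^2\le2T+2(1-R^2)^2 .
\]
So $\E\, TR^{q-4}\le4\rho$. Finally, $R\ge1+\frac12(R^2-1)-\frac12(R^2-1)^2$ and $R^q\ge1+q(R-1)$, which together with Jensen's inequality give $1-\rho\le\E R^q\le1$. The total error is at most $10\rho+\rho$.
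\end{proof}

Let $(\xi_j)$ be the indicator of a uniformly distributed $k$-element set of coordinates. As noted in~\cite{Wolff}, for every set $J$,
\begin{equation}\label{eq:neg}
 \E\prod_{j\in J}\xi_j=\frac{k(k-1)\cdots(k-\#J+1)}{n(n-1)\cdots(n-\#J+1)}\le(k/n)^{\#J}.
\end{equation}
Hence, for a unit vector $v$, Theorem~\ref{thm:normal} applies to each coordinate of $P_{d,k}v$, with $Y_j=\sqrt{n/k}\,\xi_jv_j$ and $\rho=\frac nk\norm v_4^4$.

\subsection{Concentration and the proof of the upper bounds}

To avoid a factor $\log n$, we control one high moment of the coordinates of $HDu$ in place of their maximum.

\begin{lemma}\label{lem:flat}
Let $p\ge4$ be an integer, let the signs in $D$ be $2p$-wise independent and let $\norm u_2=1$. With probability at least $1-e^{1-p}$, the vector $v=HDu$ satisfies
\begin{equation}\label{eq:flat}
 \sum_jv_j^2\,(nv_j^2)^{p-1}\le(5p)^{p-1}\qquad\text{and}\qquad n\norm v_4^4\le5p .
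\end{equation}
\end{lemma}

\begin{proof}
Moments of order $2p$ are the same as for independent signs, so Khintchine's inequality gives $\E(nv_j^2)^p\le(2p-1)!!\le p^p$. The first sum in~\eqref{eq:flat} thus has mean at most $p^p$. Since $e^{p-1}p^p\le(5p)^{p-1}$ for $p\ge4$, Markov's inequality gives the first bound. The second follows from it by Jensen's inequality with the weights $v_j^2$.
\end{proof}

\subsubsection{The $\ell_1$ case ($q=1$)}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
We have $p\ge4$ and $e^{1-p}\le\delta/4$. By Lemma~\ref{lem:flat} and conditioning on $D$, it suffices to show that for a fixed unit vector $v$ satisfying~\eqref{eq:flat},
\begin{equation}\label{eq:goal}
 \Pr\Big(\Big|\frac1d\norm{P_{d,k}v}_1-\gamma_1\Big|>\gamma_1\eps\Big)\le\frac{3\delta}4 .
\end{equation}
Put $\rho_0=5p/k\le\eps/64$ and $L=\{j\colon nv_j^2>k\}$. By~\eqref{eq:flat},
\[
 \frac kn\,\#L\le\sum_{j\in L}v_j^2\le\rho_0^{p-1}.
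\]
Let $v'$ be $v$ with the coordinates in $L$ replaced by zeros, and let $W=P_{d,k}v'$. Then $P_{d,k}v=W$ unless the support of some row meets $L$. The probability of this event is at most
\[
 d\rho_0^{p-1}\le17p\cdot64^{1-p}\le e^{1-p}\le\delta/4 .
\]
The norm $\lambda=\norm{v'}_2$ satisfies $1-\rho_0^3\le\lambda\le1$. Theorem~\ref{thm:normal}, applied with $v'/\lambda$, gives
\begin{equation}\label{eq:bias}
 \big|\E|W_i|-\gamma_1\big|\le11\rho_0\lambda^{-3}+(1-\lambda)\le12\rho_0\le\gamma_1\eps/4 .
\end{equation}

The numbers $a_j=\sqrt{n/k}\,v'_j$ lie in $[-1,1]$, so $\cosh a_j-1\le(\cosh1-1)a_j^2$. Expanding the product below and using~\eqref{eq:neg}, we obtain
\[
 \E\cosh W_i=\E\prod_j\big(1+\xi_j(\cosh a_j-1)\big)\le\exp\Big(\frac kn\sum_j(\cosh a_j-1)\Big)\le e^{\cosh1-1}\le\frac74 .
\]
For $x\ge0$ and $|t|\le1$ we have $e^{tx}\le1+tx+t^2(e^x-1-x)\le1+tx+2t^2(\cosh x-1)$. Therefore
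\[
 \E\exp\big(t(|W_i|-\E|W_i|)\big)\le\exp(3t^2/2)\qquad(|t|\le1).
\]
The $W_i$ are independent. Chernoff's bound with $y=\frac34\gamma_1\eps$ and $t=\pm y/3$ yields
\[
 \Pr\Big(\Big|\frac1d\norm W_1-\E|W_1|\Big|>y\Big)\le2e^{-dy^2/6}\le2e^{-d\eps^2/17}\le\frac\delta2 .
\]
Together with~\eqref{eq:bias} this proves~\eqref{eq:goal}.
\end{proof}

\subsubsection{The case $1<q<2$}

Here a single large coordinate has more influence, so we first bound the conditional variance of every row. We use two known results. Say that a matrix $\Phi$ is \emph{$s$-regular} if $\big|\norm{\Phi u}_2^2-1\big|\le\frac18$ for all unit vectors $u$ with at most $s$ non-zero coordinates.
\begin{enumerate}
\item[(a)] If $m\ge Cs\log^4n$ and the $m$ rows of $\Phi$ are drawn independently and uniformly from the rows of $\sqrt{n/m}\,H$, then $\Phi$ is $s$-regular with probability at least $1-n^{-\log^3n}$ (\cite{RV}, in the form of~\cite[Theorem 12.31]{FR}).
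\item[(b)] If $\Phi$ is $s$-regular with $s\ge40\log(4/\delta)$ and $D$ has independent signs, then $\Pr(\norm{\Phi Du}_2^2>\frac32)\le\delta$ for each unit vector $u$ (\cite[Theorem 3.1]{KW}).
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lq}]
Since $\eps_0$ is small, $n$ and $N$ are large, $d\le\min(N,Cn)$ and $k\ge C_2\eps^{-1}\log N$. Let $u$ range over the at most $N^2$ normalized differences of the points. For $v=HDu$ put
\[
 W=P_{d,k}v,\qquad R_i^2=\frac nk\sum_j\xi_{i,j}v_j^2 .
\]

We claim that, with probability at least $\frac34$, $R_i\le2$ for all $i$ and all $u$. This is clear if $k>n/4$. Otherwise, generate the support of the $i$th row as the first $k$ distinct terms of a sequence of independent uniform indices. Until the support is complete, each term is new with conditional probability at least $\frac34$. So the first $2k$ terms suffice, except with probability $e^{-k/4}$. In that case $R_i^2\le2\norm{\Phi_iDu}_2^2$, where $\Phi_i$ is the matrix from (a) formed from these $m=2k$ terms. Apply (a) and (b) with $\delta=N^{-4}$ and $s=\lceil40\log(4/\delta)\rceil$, which is possible if $C_2$ is large. The claim follows, because
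\[
 d\big(e^{-k/4}+n^{-\log^3n}+N^{-2}\big)\le\tfrac14 .
\]

By Lemma~\ref{lem:flat} with $p=\lceil3\log N\rceil+1$, with probability at least $1-1/N$ all the vectors $v$ satisfy $\rho:=\frac nk\norm v_4^4\le\gamma_q\eps/24$, again for large $C_2$. Fix such a $D$ and one vector $u$. The variables $Z_i=|W_i|^q\II_{\{R_i\le2\}}$ are independent. By Theorem~\ref{thm:normal},
\[
 0\le\E|W_i|^q-\E Z_i\le\E R_i^q\II_{\{R_i>2\}}\le\E(R_i^2-1)^2\le\rho ,
\]
and hence $|\E Z_i-\gamma_q|\le12\rho\le\gamma_q\eps/2$. Given the support of the row, $W_i$ is a Rademacher sum with variance $R_i^2$. Since $|W_i|^q\le1+W_i^2$, this gives $\E e^{Z_i/16}\le2$. By Bernstein's inequality,
\[
 \Pr\Big(\Big|\frac1d\sum_iZ_i-\gamma_q\Big|>\gamma_q\eps\Big)\le2e^{-c\eps^2d}\le N^{-3}
\]
if $C_1$ is large. Taking the union bound, with probability at least $\frac34-\frac2N\ge\frac12$ we have $\big|\norm{f_q(u)}_q^q-1\big|\le\eps$ for all $u$. Then $f_q$ is an $\eps$-embedding.
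\end{proof}

\end{document}
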